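# The Optimal Uniform Generalization Rate on Langevin Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case generalization error over the trajectory of unregularized Langevin dynamics with a bounded, Lipschitz and smooth loss. PAC-Bayesian theory on random sets (Dupuis et al., 2024) controls this error up to times of the order of the sample size $n$, and leaves open how far the time dependence can be improved. At fixed temperature, in every dimension $d$, and for $n\lesssim T\le\exp(n/\log^5n)$, we show that the optimal rate is
$$\min\Big\{1,\ \sqrt{\frac{\log(dT)}{n}}+\frac{\sqrt{d\log(1+T/d)}}{n}\Big\}.$$
Thus the whole trajectory generalizes for a stretched-exponential time when $d\le n^{2-\varepsilon}$, while it can overfit in time of order $n^2$ when $d\ge n^2$. We also show that no choice of prior lets the PAC-Bayesian bound improve on $\sqrt T/n$. The upper bound rests on a stability estimate for killed diffusions. The lower bound is an explicit loss that uses the spreading of Brownian motion to query the data and store the answers.

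## 1. Introduction

Let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and let $\ell:\mathbb R^d\times\mathcal Z\to[0,B]$ be a loss. Write $\mathcal R$ and $\widehat{\mathcal R}_S$ for the population and empirical risks, and $\mathrm{err}_S=\mathcal R-\widehat{\mathcal R}_S$. We study continuous Langevin dynamics (CLD),
$$\mathrm dW_t=-\nabla\widehat{\mathcal R}_S(W_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t,\qquad W_0=w_0 .$$
A guarantee that holds for every stopping rule must control $\mathrm{err}_S$ on the random set $\mathcal W=\{W_t:0\le t\le T\}$. The best possible such guarantee in expectation is
$$\mathcal G:=\sup_{\ell,\,\mu_z}\ \frac1B\,\mathbb E\Big[\sup_{0\le t\le T}\mathrm{err}_S(W_t)\Big].$$
The supremum is over all data distributions and all losses that are $L$-Lipschitz in $w$ and have a Lipschitz gradient, uniformly in $z$. These are the assumptions of Dupuis et al. (2024). By scaling, $\mathcal G$ depends only on $n$, $d$ and
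$$b:=\beta B,\qquad \tau:=\beta L^2T .$$

### 1.1 Motivation

Dupuis et al. (2024) gave the first uniform bounds on $\mathcal W$. Apart from a logarithmic complexity term, their two priors give the worst-case rates $\sqrt{\tau/n}$ and $\tau/n$, both vacuous for $\tau\ge n$. They ask when the time dependence can be improved, and suggest that this needs stronger assumptions.

Better time dependence is known for a single iterate. Mou et al. (2018) obtain $\sqrt\tau/n$. Time-independent bounds hold under weight decay or dissipativity (Li et al., 2020; Farghly and Rebeschini, 2021; Futami and Fujisawa, 2023). Harel et al. (2025) obtain $\sqrt{(b+\log n)/n}$ at any fixed time, provided the initial law matches a weight decay term or a box constraint.

For whole trajectories, Tuci et al. (2025) replace information terms by a stability parameter, which grows polynomially with time in their examples. See Leroux et al. (2026) for a survey. We know of no earlier lower bound on $\mathcal G$ that grows with time.

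### 1.2 Contributions and overview of main results

Define the effective horizon
$$\tau_{\rm eff}:=b^2d\,\log\Big(1+\frac{\tau}{b^2d}\Big).$$
It is comparable to $\tau$ until time $b^2d$ and grows logarithmically afterwards.

1. **The optimal rate.** With absolute constants, in the range specified in Corollary 8,
$$\mathcal G\asymp\min\Big\{1,\ \sqrt{\frac{\log(d\tau)}n}+\frac{\sqrt{\tau_{\rm eff}}}{n}\Big\}.\tag{1}$$
No convexity, dissipativity or regularization is assumed.

2. **The limit of the random-set bound.** For every $d\ge4$, the information term with the best possible prior has worst-case order $\min\{1,\sqrt\tau/n\}$ (Propositions 2 and 3).

3. **The overfitting time.** The table gives the first time at which $\mathcal G$ reaches a small constant, for fixed $b$ (Corollary 9).

| Dimension | Certified by Dupuis et al. | True value |
|---|---|---|
| $d\le n$ | $\Omega(n)$ | $e^{\Theta(n)}$ |
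| $d=n^\gamma$, $1<\gamma<2$ | $\Omega(n)$ | $e^{\Theta(n^{2-\gamma})}$ |
| $d=n^\gamma$, $\gamma\ge2$ | $\Omega(n)$ | $\Theta(n^2)$ |

### 1.3 Organization of the paper

Section 2 fixes notation. Sections 3 and 4 state the upper and lower bounds. Appendix A collects technical background, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1 Notations

The letters $c,C$ denote positive absolute constants. Throughout, $n$ exceeds an absolute constant and
$$1\le b\le n^{1/3}.$$
After multiplying space by $\beta L$, multiplying time by $\beta L^2$ and dividing the loss by $B$, the dynamics become
$$\mathrm dX_t=-\nabla U_S(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad U_S=b\,\widehat{\mathcal R}_S,\qquad 0\le t\le\tau .$$
Now $\ell\in[0,1]$ is $1/b$-Lipschitz, so $|\nabla U_S|\le1$ and $\mathrm{err}_S$ is $2$-Lipschitz. We take $X_0=0$ unless stated otherwise.

Examples are described through $V=b(\ell-\frac12)$, which must be $1$-Lipschitz with $|V|\le b/2$. In them we drop the additive constant from $U_S$. The data are uniform sign vectors, and $\bar z_j$ is the sample mean of coordinate $j$.

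Two datasets are *neighbors* if they differ in one point.

### 2.2 Background on stability and information

The following lemma combines standard arguments (Xu and Raginsky, 2017; Feldman and Steinke, 2018).

**Lemma 1.** Let $Y=(Y_1,\dots,Y_J)$ be random points with law $P_S$ given $S$. If $\mathrm{KL}(P_S\|P_{S'})\le\delta$ for all neighbors, then $I(S;Y)\le n\delta$ and
$$\mathbb E\max_j\mathrm{err}_S(Y_j)^2\le\delta+\frac{\log(2J)}n .$$

*Proof.* Independence and convexity give $I(S;Y)\le\sum_iI(z_i;Y\mid (z_k)_{k\ne i})\le n\delta$. For fixed $x$, Hoeffding's lemma gives $\mathbb E\exp(n\,\mathrm{err}_S(x)^2)\le\sqrt2$. Apply the Donsker–Varadhan inequality to $n\max_j\mathrm{err}_S(Y_j)^2$. ∎

## 3. Uniform Generalization Bounds

### 3.1 Warm-up: what the best prior achieves

**Proposition 2.** For $\tau\ge1$, we have $I(S;\mathcal W)\le\tau/n$ and
$$\mathbb E\sup_{t\le\tau}|\mathrm{err}_S(X_t)|\le\frac{\sqrt\tau}n+C\sqrt{\frac{\log(nd\tau)}n}.$$

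This is the stability computation of Mou et al. (2018), carried out on path space.

Let $\rho_S$ be the law of $\mathcal W$ given $S$. For a prior $\pi$ and $\lambda>0$, the data-dependent Rademacher bound of Dupuis et al. (2024) contains the terms $\mathrm{KL}(\rho_S\|\pi)/\lambda+9\lambda/(8n)$. The next result shows that their expected sum can be at least $c\min\{1,\sqrt\tau/n\}$ for every $\pi$ and $\lambda$.

**Proposition 3.** Let $d\ge4$ and $\tau\ge Cn$. There is an admissible learning problem such that every prior $\pi$ on closed sets satisfies
$$\mathbb E_S\,\mathrm{KL}(\rho_S\|\pi)\ge c\min\{n,\tau/n\}.$$

### 3.2 Logarithmic time dependence

To go further we release a single point of $\mathcal W$. We kill the diffusion at a rate that is large where $|\mathrm{err}_S|$ is large, and record where it dies. This adapts the monitor argument of Bassily et al. (2016).

Their composition step is unavailable, because the path itself is not stable. However, the law of the killing location solves an elliptic equation, and one data point changes its conductance $e^{-U_S}$ by a factor of at most $e^{b/n}$. We use the following estimate, whose logarithmic test functions go back to Nash (1958).

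**Lemma 4.** Let $D$ be a closed ball. For $i=1,2$, let $a_i,k_i,f_i$ be positive continuous functions on $D$ with $\int f_i=1$. Let $u_i$ be the weak solution of
$$-\nabla\cdot(a_i\nabla u_i)+k_iu_i=f_i$$
with Neumann boundary conditions, and put $p_i=k_iu_i$. Suppose that $|\log(a_1/a_2)|\le\varepsilon\le1$ and $|\log(k_1/k_2)|\le\varepsilon'\le1$. Then the $p_i$ are probability densities, and
$$\mathrm{KL}(p_1\|p_2)\le\mathrm{KL}(f_1\|f_2)+\varepsilon'^2+\varepsilon^2\int(f_1-p_1)\log u_1 .$$

The last integral is essentially the entropy gained by the diffusion before it dies, which grows at most like $d\log\tau$.

**Theorem 5.** For all $d\ge1$ and $\tau\ge n$,
$$\mathbb E\sup_{t\le\tau}|\mathrm{err}_S(X_t)|\le C\sqrt{\frac{\log(d\tau)}n}+\frac Cn\sqrt{\min\big\{\tau,\ b^2d\log(2+\tau/d)\big\}} .$$

## 4. Generalization Lower Bounds

### 4.1 A loss that uses entropy to query the data

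**Proposition 6.** There are absolute constants $K,C_1$ with the following property. Put $H=Kn/b^2$, and let $m,N$ be integers such that
$$m\ge H,\qquad 1\le N\le\min\{n/4,\ m/\log^5n\},$$
$$d\ge m+N+2,\qquad \tau\ge C_1b^2m\,e^{8NH/m}.$$
Then $\mathcal G\ge c\sqrt{N/n}$.

The loss makes CLD run a classical attack from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015). The attack estimates the signs of $N$ sample means and then combines them into one overfitted predictor. The difficulty is to run it with a bounded, time-independent potential, which at $b=1$ has no deep wells in which to keep a bit.

We use the norm of $m+2$ coordinates as a clock. Entropy drives it outwards, so a static ripple in the loss acts on the other coordinates as a travelling wave. Such waves transport diffusing particles (Jansons and Lythe, 1998; Reimann, 2002). One family of waves moves a coordinate at a speed that depends on a sample mean. Another keeps all recorded signs from being erased. Each sign costs about $n/b^2$ units of entropy, and the clock supplies about $\tau_{\rm eff}/b^2$ units.

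**Theorem 7.** For all $d\ge1$ and $\tau\ge n$,
$$\mathcal G\ge c\min\Bigg\{1,\ \sqrt{\frac{\log(d\tau)}n}+\min\Big\{\frac{\sqrt{\tau_{\rm eff}}}n,\ \sqrt{\frac d{n\log^5n}}\Big\}\Bigg\}.$$
The losses used are $C^\infty$ and, in the original units, $L^2/B$-smooth.

### 4.2 The optimal rate

**Corollary 8.** Let $n\le\tau\le\exp\big(n/(b^2\log^5n)\big)$. If $\tau\notin(b^2d,b^3d)$, then (1) holds with absolute constants. Inside that interval it holds up to a factor $C\sqrt{\log(2b)}$. The upper restriction on $\tau$ can be dropped if $d\le n/b^2$ or $d\ge n\log^5n$.

*Proof.* The minimum in Theorem 5 is at most $C\tau_{\rm eff}$ outside the interval, and at most $C\log(2b)\,\tau_{\rm eff}$ inside it.

In Theorem 7, the restriction on $\tau$ gives $\tau_{\rm eff}/n^2\le d/(n\log^5n)$. Without this restriction, if $d\ge n\log^5n$ then the last square root is at least $1$. If $d\le n/b^2$, then $\tau_{\rm eff}/n^2\le C\log(d\tau)/n$. ∎

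Solving (1) for $\tau$ gives the table of Section 1.2.

**Corollary 9.** Fix $b\ge1$ and a sufficiently small $\varepsilon>0$. Let $\tau_\varepsilon=\inf\{\tau:\mathcal G\ge\varepsilon\}$. With constants depending on $b$ and $\varepsilon$,
$$\tau_\varepsilon=\begin{cases}e^{\Theta(n)}&\text{if } d\le n,\\ d\,\big(e^{\Theta(n^2/d)}-1\big)&\text{if } n\log^5n\le d\le e^{o(n)}.\end{cases}$$

## Conclusion

Under the assumptions of Dupuis et al. (2024), the time dependence of uniform bounds for CLD can be improved to (1) and no further. Training time matters only through $\log\tau$ and the effective horizon. At fixed temperature, overfitting in polynomial time becomes possible near $d=n^2$, far beyond $d=n$.

**Future work.** Our upper bound is in expectation, and it would be useful to have a version with logarithmic dependence on the confidence level. We also leave open the range $b>n^{1/3}$, the two gaps noted in Corollary 8, and the rate for discrete dynamics with a fixed step size.

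## Appendix A. Additional Technical Background

### A.1 Standard estimates

**(F1)** The mean $\bar z$ of $n$ independent uniform signs satisfies $(2n)^{-1/2}\le\mathbb E|\bar z|\le n^{-1/2}$ and $\mathbb P(\sqrt n|\bar z|\le u)\le C(u+n^{-1/2})$. For $0\le u\le1/2$, it also satisfies $\mathbb P(\bar z\ge u)\ge ce^{-Cnu^2}$.

**(F2)** With probability at least $1-n^{-4}$, a real Brownian motion satisfies $|B_{u'}-B_u|\le C\sqrt{(1+u'-u)\log n}$ for all $0\le u\le u'\le n^4$. This is a union bound over pairs of integers and over unit intervals.

**(F3)** (Dudley's inequality; see van der Vaart and Wellner, 1996, §2.2.) Let $(Y_h)_{h\in[-1,1]^N}$ be a continuous process with $\|Y_h-Y_{h'}\|_{\psi_2}\le C|h-h'|/\sqrt{nN}$. Put $\Omega(\delta)=\sup_{|h-h'|\le\delta\sqrt N}|Y_h-Y_{h'}|$. For $0<\delta\le1$,
$$\|\Omega(\delta)\|_{L^2}\le C\sqrt{N/n}\int_0^\delta\sqrt{\log(4/u)}\,\mathrm du .$$

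### A.2 A cell problem

We use the corrector method of periodic homogenization (Bensoussan et al., 1978). For $|a|\le1/4$ and $1\le\kappa\le9$, consider the operator
$$\mathcal A=\kappa\,\partial_\theta^2+(1-\kappa a\cos\theta)\,\partial_\theta\qquad\text{on }\mathbb R/2\pi\mathbb Z .$$

**Lemma 10.** There are smooth functions $g(a,\kappa)$ and $\chi(\theta;a,\kappa)$, both zero at $a=0$, such that
$$\mathcal A\chi=g\cdot(1-a\cos\theta)-a\cos\theta .$$
Moreover, $\partial_ag>0$ for $a>0$.

*Proof.* Let $\gamma$ be the mean of $a\cos\theta$ under the invariant law of $\mathcal A$, and put $g=\gamma/(1-\gamma)$. The right-hand side then has mean zero. So there is a unique solution with $\int\chi\,\mathrm d\theta=0$, and it is smooth in all variables.

The invariant density is proportional to $\int_0^{2\pi}e^{a\sin(\theta+u)-a\sin\theta-u/\kappa}\,\mathrm du$. Computing its flux gives Stratonovich's formula for the mean drift (see Reimann, 2002):
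$$1-\kappa\gamma=\frac{\int_0^{2\pi}e^{-u/\kappa}\,\mathrm du}{\int_0^{2\pi}I_0(2a\sin(u/2))\,e^{-u/\kappa}\,\mathrm du}.$$
Here $I_0$ is the modified Bessel function. Since $I_0'>0$ on $(0,\infty)$, we get $\partial_a\gamma>0$ for $a>0$. ∎

## Appendix B. Omitted Proofs

### B.1 Proof of Proposition 2

The drifts for neighboring datasets differ by at most $2/n$. By Girsanov's theorem, the KL divergence between the path laws on $[0,\tau]$ is at most $\tau/n^2$. The information bound follows as in Lemma 1.

Apply Lemma 1 to $J=\lceil(nd\tau)^2\rceil$ equally spaced times, with mesh $h=\tau/J$. By Doob's $L^4$ inequality, the expected largest displacement within a cell is at most $h+C(Jd^2h^2)^{1/4}\le C/\sqrt n$. Since $\mathrm{err}_S$ is $2$-Lipschitz, the claim follows. ∎

### B.2 Proof of Proposition 3

For $d\ge4$ the path is almost surely injective, by Dvoretzky et al. (1950) and Girsanov's theorem. Its starting point is known, so $\mathcal W$ determines it up to increasing reparametrization. Time is then recovered as $t=\lim_k4^{-k}n_k(t)/2$, where $n_k(t)$ counts successive moves of size $2^{-k}$ of the first coordinate $X^1$. The recovery map is Borel by the Lusin–Souslin theorem. Hence
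$$\mathbb E_S\,\mathrm{KL}(\rho_S\|\pi)\ge I(S;\mathcal W)=I(S;(X_t)_{t\le\tau}).$$

Let $N=\lfloor\min\{n,\tau/n\}/K\rfloor$ for a large constant $K$. Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\psi(1/2)=1$. For $z\in\{\pm1\}^N$ set
$$V(x,z)=\sum_{j=1}^Nz_j\psi_j(x_1),\qquad\psi_j(u)=c\sum_{k\equiv j\ (\mathrm{mod}\ N)}\psi(u-k).$$
With $Q_j=\int_0^\tau\psi_j'(X^1_t)^2\,\mathrm dt$, the path determines the statistic
$$\Sigma_j:=-\int_0^\tau\psi_j'(X_t^1)\,\mathrm dX_t^1=\bar z_jQ_j-\sqrt2\int_0^\tau\psi_j'(X^1_t)\,\mathrm dB^1_t .$$

Condition on $S$. The invariant density of $X^1$ modulo $N$ is of order $1/N$, and so is the invariant mean $q_j$ of $\psi_j'^2$. The periodic solution of $(e^{-U_S}h')'=e^{-U_S}(\psi_j'^2-q_j)$ has $|h'|\le C$, because the right side has bounded $L^1$ norm and $h'$ vanishes somewhere. Itô's formula gives
$$\mathbb E(Q_j-q_j\tau)^2\le C(N^2+\tau).$$
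Since $N^2\le\tau/K^2$, we have $Q_j\ge c\tau/N$ with probability at least $1-C/K^2$. The stochastic integral against $B^1$ has variance at most $C\tau/N$.

Now $\tau/N\ge Kn$. By (F1), for large $K$, the signs of $\Sigma_j$ and $\bar z_j$ agree with probability at least $9/10$. The signs of the $\bar z_j$ are independent and nearly uniform, so Fano's inequality gives $I(S;\mathcal W)\ge cN$. ∎

### B.3 Proof of Lemma 4

The maximum principle gives $\min(f_i/k_i)\le u_i\le\max(f_i/k_i)$, so all test functions below lie in $H^1$. Testing against $1$ gives $\int p_i=1$.

Put $r=u_1/u_2$. Test the first equation against $\log r$, test the second against $r$, and subtract:
$$\int p_1\log r=\int(f_1\log r-f_2r)+\int k_2u_1-\int u_1\nabla\log r\cdot\big(a_2\nabla\log r+(a_1-a_2)\nabla\log u_1\big).$$
Use $f_1\log r-f_2r\le f_1\log(f_1/f_2)-f_1$, and complete the square in the last integral. Adding $\int p_1\log(k_1/k_2)$ to both sides yields
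$$\mathrm{KL}(p_1\|p_2)\le\mathrm{KL}(f_1\|f_2)+\int p_1\Big(\frac{k_2}{k_1}-1-\log\frac{k_2}{k_1}\Big)+\int\frac{(a_1-a_2)^2}{4a_1a_2}\,a_1u_1|\nabla\log u_1|^2 .$$
The middle term is at most $\varepsilon'^2$. The fraction in the last term is at most $\sinh^2(\varepsilon/2)\le\varepsilon^2$. Finally, testing the first equation against $\log u_1$ gives
$$\int a_1u_1|\nabla\log u_1|^2=\int(f_1-p_1)\log u_1 .\qquad∎$$

### B.4 Proof of Theorem 5

Put
$$A=\log(nd\tau),\qquad\alpha_0=\sqrt{A/n}+\frac bn\sqrt{d\log(2+\tau/d)} .$$
By Proposition 2, it suffices to prove the bound $C\alpha_0$ when $\tau\ge d$. The same proposition handles the time interval $[0,d]$. It remains to treat $[d,d+\tau]$.

**The law at time $d$.** The density $f_S$ of $X_d$ is positive and continuous. Girsanov's theorem gives $\mathrm{KL}(f_S\|f_{S'})\le d/n^2$ for neighbors.

The density of the path law on $[0,t]$ with respect to the driftless law has second moment at most $e^{t/2}$. The transition density therefore satisfies $\|P_t(x,\cdot)\|_2^2\le(4\pi t)^{-d/2}e^{t/2}$. Reversibility gives $P_t(y,x)\le e^bP_t(x,y)$. The Chapman–Kolmogorov equation with $t=d/2$ and Cauchy–Schwarz now give
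$$\sup f_S\le e^b\,d^{-d/2}.\tag{2}$$

**Killing.** Let $C_*\alpha_0\le\alpha\le1$, with $C_*$ a large constant. From time $d$ on, kill the process at rate
$$q_S(x)=\frac1\tau\exp\Big(A\cdot\mathrm{clip}_{[0,1]}\big(|\mathrm{err}_S(x)|/\alpha-1\big)\Big)\in[1/\tau,\ nd].$$
Let $Y$ be the killing location.

First condition $f_S$ on a large centered ball, and reflect the process at its boundary. The killing location then has density $p=ku$, where $u$ solves the equation of Lemma 4 with $a=e^{-U_S}$ and $k=aq_S$. For neighbors we may take $\varepsilon=b/n$ and $\varepsilon'=b/n+A/(n\alpha)$.

Let $v(x)=\sqrt{|x|^2+d^2}$. Then $|\nabla v|\le1$ and $\Delta v\le1$, and reflection decreases $v$. The lifetime is dominated by an exponential variable of mean $\tau\ge d$. By Itô's formula, the second moment of $p$ is thus at most $C\tau^2$.

By (2) and the maximum principle, for large balls,
$$\int f\log u\le2b+\log(2\tau)-\frac d2\log d .$$
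Since Gaussians maximize entropy at a given second moment,
$$-\int p\log u=-\int p\log p+\int p\log k\le\frac d2\log\frac{C\tau^2}d+\log(nd).$$
The two bounds sum to at most $2b+A+Cd\log(2+\tau/d)$.

Now let the radius tend to infinity. The killing laws converge in total variation, the divergence between the conditioned initial laws converges, and KL is lower semicontinuous. So the laws of $Y$ for neighbors have divergence at most
$$\frac d{n^2}+\Big(\frac bn+\frac A{n\alpha}\Big)^2+\frac{b^2}{n^2}\big(2b+A+Cd\log(2+\tau/d)\big)\le C\alpha_0^2 .$$
Here we used $b^3\le n$. Lemma 1 gives
$$\mathbb P\big(|\mathrm{err}_S(Y)|\ge\alpha\big)\le C\alpha_0^2/\alpha^2.\tag{3}$$

**Detection.** Given the path, the killing time is the first point of a Poisson process of intensity $q_S(X_t)\,\mathrm dt$. Suppose $|\mathrm{err}_S(X_t)|$ reaches $3\alpha$ during $[d,d+\tau]$.

By the strong Markov property and Doob's inequality, with probability at least $1/2$ the process moves less than $\alpha/2$ during the next $1/(nd)$ units of time. The rate is then $nd$ throughout this interval, which contains a Poisson point with probability $1-e^{-1}$. Independently, with probability at least $e^{-2}$, there is no Poisson point in $[d,d+\tau+1]$ at which $|\mathrm{err}_S|<\alpha$. On these events $|\mathrm{err}_S(Y)|\ge\alpha$.

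Combining this with (3),
$$\mathbb P\Big(\sup_{d\le t\le d+\tau}|\mathrm{err}_S(X_t)|\ge3\alpha\Big)\le C\alpha_0^2/\alpha^2 .$$
Integrate over $\alpha$, and note that $A\le2\log(d\tau)$. ∎

### B.5 Proof of Proposition 6

Write $\Lambda=\log n$ and $u\wedge v=\min\{u,v\}$. In this proof $c$ and $C$ do not depend on $K$, and $n$ is large in terms of $K$. Note that $Kn^{1/3}\le H\le Kn$ and $H\ge Kb$.

#### Step 1: the loss

The loss depends only on coordinates $(y,x)\in\mathbb R^{m+2}\times\mathbb R^N$. By translation, we may start at $x=0$ and $|y|=C_0bm$, where $C_0$ is a large constant. Define the clock and the local length scale by
$$\rho=m\log\frac{|y|}{C_0bm},\qquad\lambda(\rho)=\frac{|y|}m=C_0b\,e^{\rho/m}.$$
Then $\Delta\rho=|\nabla\rho|^2=\lambda^{-2}$. For a potential $U(\rho,x)$, in the time $\mathrm ds=\lambda^{-2}\mathrm dt$, the dynamics are
$$\mathrm d\rho=(1-\partial_\rho U)\,\mathrm ds+\sqrt2\,\mathrm dB^0,\qquad\mathrm dx_i=-\lambda^2\partial_iU\,\mathrm ds+\mathrm dZ^i,\tag{4}$$
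where $\mathrm dZ^i=\sqrt2\lambda\,\mathrm dB^i$.

For $1\le j\le N+1$, *cycle* $j$ is the range $(2j-2)H\le\rho<2jH$. Values below or above all cycles are assigned to the first or last cycle. Put
$$\lambda_j=\lambda((2j-1)H),\qquad D_{ij}=\sqrt{\big((|i-j|+1)H\big)\wedge m},\qquad r_{ij}=\frac{\lambda_jD_{ij}}{\Lambda^2}.$$
Since $H\le m$, we have $\lambda\asymp\lambda_j$ in cycle $j$.

Fix three smooth functions:

- $\phi$ satisfies $\phi(u)=|u|$ for $|u|\ge1$, and $|\phi'|\le1$.
- $\eta\in[0,1]$ is supported in $[\sqrt H/2,H-\sqrt H/2]$ and equals $1$ on the *plateau* $[\sqrt H,H-\sqrt H]$. It satisfies $|\eta'|+|\eta''|\le C/\sqrt H$.
- $\zeta\in[0,1]$ vanishes on $(-\infty,H/4]$ and equals $1$ on $[H,\infty)$. It satisfies $|\zeta'|+|\zeta''|\le C/H$.

Using Lemma 10, define for $|\varepsilon|\le1/2$
$$\Gamma(\varepsilon)=\int_0^He^{2u/m}\,g\Big(\frac{1+\varepsilon}8\,\eta(u),\ 1+e^{2u/m}\Big)\,\mathrm du .$$
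By that lemma and compactness, $\Gamma'\ge cH$. Define thresholds $x_i^\circ=\lambda_i\Gamma(0)$, and put
$$F_j(x)=\sum_{i<j}\phi\Big(\frac{x_i-x_i^\circ}{r_{ij}}\Big)-\sum_{i\ge j}\phi\Big(\frac{x_i}{r_{ij}}\Big),\qquad h_i(x)=\phi'\Big(\frac{x_i-x_i^\circ}{r_{i,N+1}}\Big).$$

Let $z$ be uniform on $\{\pm1\}^N$. Set $V=0$ for $\rho\le0$, and define it elsewhere as follows.

- **Hold phase** $j\le N+1$, the first half of cycle $j$:
$$V=\tfrac18\,\eta(\rho-(2j-2)H)\,\sin(\rho-F_j(x)).$$
- **Query phase** $j\le N$, the second half of cycle $j$:
$$V=\tfrac18(1+bz_j)\,\eta(\rho-(2j-1)H)\,\sin(\rho-x_j/\lambda_j).$$
- **Readout**, for $\rho\ge(2N+1)H$:
$$V=-\tfrac b2\,\zeta(\rho-(2N+1)H)\,\sin\big(\langle h(x),z\rangle/\sqrt N\big).$$

Everywhere in hold phase $j$,
$$\lambda^2\big(|\nabla F_j|^2+|\Delta F_j|\big)\le C\Lambda^4\sum_iD_{ij}^{-2}\le C\Lambda^4\Big(\frac\Lambda H+\frac Nm\Big)\le\frac C\Lambda.\tag{5}$$
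The function $V$ is smooth and $|V|\le b/2$. By (5) and $r_{ij}\ge\lambda_j$, we have $|\nabla V|\le Cb/\lambda(0)$ and $\|\nabla^2V\|\le Cb/\lambda(0)^2$. Choose $C_0$ so that these are at most $1$ and $1/b$. The loss is then admissible, and it is $L^2/B$-smooth in the original units.

By Hoeffding's inequality, $\max_jb|\bar z_j|\le1/2$ with probability $1-o(1)$. Fix such a dataset and write $U=U_S$. For large $K$ we have $|\partial_\rho U|\le1/4$ everywhere, so the drift of the clock lies in $[3/4,5/4]$.

#### Step 2: averaging the waves

In a hold or query phase, $U=a(\rho)\sin\theta$ with $0\le a\le3/16$ and $\theta=\rho-F(x)$. Here $F$ is $F_j$ or $x_j/\lambda_j$. Put $\tilde\kappa=1+\lambda^2|\nabla F|^2$. By (4), the drift of $x_i$ is $\lambda^2\partial_iF\cdot a\cos\theta$, and
$$\mathrm d\theta=\big(1-\tilde\kappa a\cos\theta-a'\sin\theta-\lambda^2\Delta F\big)\mathrm ds+\sqrt{2\tilde\kappa}\,\mathrm d\tilde B .$$

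Set $\kappa(\rho)=1$ in hold phases, and $\kappa(\rho)=\tilde\kappa=1+\lambda^2/\lambda_j^2$ in query phase $j$. We use two kinds of weights $\omega(\rho)$, both at most $C\lambda$:

- $\omega_i$ equals $\lambda^2/r_{ij}$ in hold phase $j$, for every $j$, and is zero elsewhere.
- $\tilde\omega_i$ equals $\lambda^2/\lambda_i$ in query phase $i$, and is zero elsewhere.

Apply Itô's formula to $\omega\,\chi(\theta;a,\kappa)-\int_0^\rho\omega\,g(a,\kappa)$. This function is smooth, because $a$ vanishes near the phase boundaries. Lemma 10 gives, for $s\le s'$,
$$\int_s^{s'}\omega\,a\cos\theta\,\mathrm dv=\int_{\rho_s}^{\rho_{s'}}\omega g\,\mathrm d\rho-\big[\omega\chi\big]_s^{s'}+M^\omega_{s'}-M^\omega_s+O\Big(\epsilon\int_s^{s'}\omega\,\mathrm dv\Big).\tag{6}$$
Here $M^\omega$ is a continuous martingale with $\mathrm d\langle M^\omega\rangle\le C\lambda^2\mathrm ds$.

The error has two sources. The first two derivatives of $a$, $\kappa$ and $\log\omega$ within a phase are $O(H^{-1/2})$. The terms $\tilde\kappa-\kappa$ and $\lambda^2\Delta F$ vanish in query phases and obey (5) in hold phases. So (6) holds with $\epsilon=H^{-1/2}$ for $\tilde\omega_i$, and with $\epsilon=1/\Lambda$ for $\omega_i$.

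#### Step 3: a good event

Let $\sigma_i^-$, $\sigma_i^+$ and $s_*$ be the first times at which the clock reaches $(2i-1)H$, $2iH$ and $(2N+2)H$, respectively.

Apply (F2) to $B^0$. For all $s\le s'\le n^3$,
$$\tfrac12(s'-s)-C\Lambda\le\rho_{s'}-\rho_s\le2(s'-s)+C\Lambda.\tag{7}$$
In particular, $s_*\le n^3$. The clock never falls back by more than $C\Lambda<\sqrt H/2$, so it never returns to the support of a completed phase. Moreover,
$$\lambda(\rho_s)\le2\lambda(\rho_{s'})\,e^{-(s'-s)/(2m)}.\tag{8}$$

Let $M$ be any of the martingales $Z^i$ and $M^{\omega_i}$. For each $j$, write $M/\lambda_j$ as a time-changed Brownian motion and apply (F2). Given $s'$, take $j$ to be the cycle at time $s'$, and bound the quadratic variation by (8). This gives
$$|M_{s'}-M_s|\le C\lambda(\rho_{s'})\sqrt{\Lambda\big(1+(s'-s)\wedge m\big)}\qquad(s\le s'\le s_*).\tag{9}$$

At most $n^2$ Brownian motions are involved. So the event $\mathcal E$ that the dataset is as in Step 1 and (7)–(9) hold has probability $1-o(1)$.

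On $\mathcal E$, by (8), the original time elapsed at $s_*$ is
$$\int_0^{s_*}\lambda^2\,\mathrm ds\le4C_0^2b^2m\,e^{4(N+1)H/m}\le\tau,$$
provided we set $C_1=4C_0^2$.

#### Step 4: the hold phases beat the noise

Work on $\mathcal E$. Let $[s,s']\subset[0,s_*]$ be any interval with $s=\sigma_i^+$ or $s'=\sigma_i^-$, and call that endpoint its *anchor*. Put $u=s'-s$ and $\lambda'=\lambda(\rho_{s'})$. We claim that
$$P:=\int_s^{s'}\omega_i\,a\cos\theta\,\mathrm dv-|Z^i_{s'}-Z^i_s|\ \ge\ \lambda'\Big(\sqrt{u\wedge m}-\frac{C\sqrt H}\Lambda\Big).\tag{10}$$

By (7), at a time distance $q$ from the anchor, the current cycle $j$ satisfies
$$D_{ij}\asymp\sqrt{(q+H)\wedge m}.\tag{11}$$
We have $g\ge0$ everywhere and $g\ge c$ on plateaus. The boundary terms in (6) are $O(\lambda')$.

*Case $u\le H/4$.* Only the hold phase next to the anchor contributes, and there $\omega_i\asymp\lambda'\Lambda^2/\sqrt H$. By (7), the clock crosses a length of at least $u/2-2\sqrt H$ of its plateau. So (6) and (9) give
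$$P/\lambda'\ge c\Lambda^2u/\sqrt H-C\Lambda^2-C\sqrt{\Lambda u}.$$
The arithmetic–geometric mean inequality gives $(C\sqrt\Lambda+1)\sqrt u\le c\Lambda^2u/\sqrt H+C'\sqrt H/\Lambda$. This proves (10).

*Case $u>H/4$.* Now $\rho_{s'}-\rho_s\in[u/3,3u]$. Let $I$ be the final segment of $[\rho_s,\rho_{s'}]$ of length $(\rho_{s'}-\rho_s)\wedge4m$.

Hold plateaus fill a constant fraction of $I$. If $|I|\ge4H$, this follows from periodicity. Otherwise $I=[\rho_s,\rho_{s'}]$ has length at least $H/12$ and begins or ends with a hold phase.

On $I$ we have $\lambda\ge c\lambda'$ and, by (11), $D_{ij}\le C\sqrt{u\wedge m}$. Hence
$$\int_{\rho_s}^{\rho_{s'}}\omega_ig\,\mathrm d\rho\ge c\lambda'\Lambda^2\sqrt{u\wedge m}.$$
On the other hand, let $q(v)$ be the distance from $v$ to the anchor. By (8) and (11),
$$\int_s^{s'}\omega_i\,\mathrm dv\le C\lambda'\Lambda^2\int_s^{s'}\frac{e^{-(s'-v)/(2m)}}{\sqrt{q(v)\wedge m}}\,\mathrm dv\le C\lambda'\Lambda^2\sqrt{u\wedge m}.$$
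With (6) and (9), these give $P\ge\lambda'(c\Lambda^2-C\Lambda)\sqrt{u\wedge m}$. This proves (10).

#### Step 5: each coordinate records one sign

Continue on $\mathcal E$. By (11), at a time $v$ at distance $q$ from the anchor, the current radius $r_{ij}$ is at most
$$E(v):=C\lambda(\rho_v)\big(\sqrt{q\wedge m}+\sqrt H\big)/\Lambda^2 .$$
This envelope is continuous in $v$.

*Before the query.* Let $s$ be the last time in $[0,\sigma_i^-]$ with $|x_i|\le E$. It exists because $x_i(0)=0$. On $(s,\sigma_i^-]$ the sign of $x_i$ is constant, and its drift is $-\operatorname{sign}(x_i)\,\omega_ia\cos\theta$. Since (10) holds pathwise for all $s$,
$$|x_i(\sigma_i^-)|\le E(s)-P\le\lambda_i\sqrt H .$$

*During the query.* By (7), $\sigma_i^+-\sigma_i^-\le3H$. On this interval the drift of $x_i$ is $\tilde\omega_ia\cos\theta$. So (6) gives
$$x_i(\sigma_i^+)-x_i^\circ=\lambda_i\big(\Gamma(b\bar z_i)-\Gamma(0)\big)+\xi_i+O(\lambda_i\sqrt H).$$
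Here $\xi_i$ is the increment of $Z^i+M^{\tilde\omega_i}$ from $\sigma_i^-$ to $\sigma_i^+\wedge(\sigma_i^-+3H)$. It satisfies $\mathbb E[\xi_i^2\mid S]\le C\lambda_i^2H$.

Let $h_i^*=\operatorname{sign}(\bar z_i)$, with $\operatorname{sign}(0)=1$. Call $i$ *correct* if
$$h_i^*\big(x_i(\sigma_i^+)-x_i^\circ\big)\ge\lambda_i\sqrt H .$$
Since $\Gamma'\ge cH$,
$$h_i^*\big(\Gamma(b\bar z_i)-\Gamma(0)\big)\ge cHb|\bar z_i|=c\sqrt{KH}\,\sqrt n|\bar z_i| .$$
Apply (F1) with $u=K^{-1/4}$, and Chebyshev's inequality to $\xi_i$. For large $K$,
$$\mathbb P\big(\mathcal E\cap\{i\text{ is not correct}\}\big)\le CK^{-1/4}.\tag{12}$$

*After the query.* Let $i$ be correct. Suppose there is a first time $s'\in[\sigma_i^+,s_*]$ at which $h_i^*(x_i-x_i^\circ)\le E$. Until then the drift of $x_i$ is $h_i^*\omega_ia\cos\theta$. In particular the readout exerts no force on $x_i$, because $h_i$ is locally constant there. By (10),
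$$h_i^*\big(x_i(s')-x_i^\circ\big)\ge\lambda_i\sqrt H+\lambda'\big(\sqrt{u\wedge m}-C\sqrt H/\Lambda\big).$$
The right side exceeds $E(s')$: for $u\ge H$ use $u\wedge m\ge H$, and for $u<H$ use $\lambda'\le C\lambda_i$. This is a contradiction. Therefore $h_i(x(s_*))=h_i^*$ for every correct $i$.

#### Step 6: the generalization error

For $h\in[-1,1]^N$, let $Y_h$ be the sample mean of $\sin(\langle h,z\rangle/\sqrt N)$. Its population mean is zero by symmetry. So the generalization error at time $s_*$ equals $\frac12Y_{h(x(s_*))}$.

For a single training point $z$, the products $h_i^*z_i$ are independent signs with mean $\mu=\mathbb E|\bar z_1|$. Hence
$$\mathbb EY_{h^*}=\operatorname{Im}\big(\cos N^{-1/2}+\mathrm i\mu\sin N^{-1/2}\big)^N\ge c\sqrt{N/n}.$$
Indeed, this power has modulus at least $1/2$. By (F1) and $N\le n/4$, its argument lies in $[c\sqrt{N/n},1]$.

The increments of the summands of $Y$ are symmetric and are dominated by $|\langle h-h',z\rangle|/\sqrt N$. So (F3) applies. Also $|Y_h|\le\Omega(1)$, since $Y_0=0$.

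Let $\mathcal E'\subset\mathcal E$ be the event that at most $\delta^2N/4$ indices are incorrect. On $\mathcal E'$ we have $|h(x(s_*))-h^*|\le\delta\sqrt N$. By (12) and Markov's inequality,
$$\mathbb P(\mathcal E'^c)\le CK^{-1/4}\delta^{-2}+o(1).$$
The error is zero at time $0$, so its supremum is nonnegative. Therefore
$$2\,\mathbb E\sup_{t\le\tau}\mathrm{err}_S(X_t)\ge\mathbb EY_{h^*}-\mathbb E\,\Omega(\delta)-\|\Omega(1)\|_{L^2}\,\mathbb P(\mathcal E'^c)^{1/2}.$$
Choose $\delta$ small, then $K$ large. By (F3), the right side is at least $c\sqrt{N/n}$. ∎

### B.6 Proof of Theorem 7

It suffices to obtain the two terms from separate examples.

**The logarithmic term.** Let $J=\lfloor\sqrt{d\tau}/(2C_0b)\rfloor-1$. Since $\tau\ge n\ge b^3$, we have $\log J\ge c\log(d\tau)$. With $\psi$ as in B.2 and $z\in\{\pm1\}^J$, put
$$V(x,z)=-\frac b2\sum_{j=1}^Jz_j\,\psi\Big(\frac{|x|}{C_0b}-j\Big).$$
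For large $C_0$, this satisfies $|\nabla V|\le1$ and $\|\nabla^2V\|\le1/b$.

The potential is radial. Given $S$, the mean exit time from the ball of radius $R=C_0b(J+1)$ is
$$\int_0^R\int_0^r(v/r)^{d-1}e^{U_S(r)-U_S(v)}\,\mathrm dv\,\mathrm dr .$$
By Hoeffding's lemma, the exponential has expectation at most $e^{b^2/(2n)}\le2$. The overall mean exit time is thus at most $R^2/d\le\tau/4$.

So, with probability at least $3/4$, the path crosses all $J$ shells by time $\tau$. It then attains the error $\frac12\max_j\bar z_j$. By (F1), this maximum is at least $c\min\{1,\sqrt{\log J/n}\}$ with probability at least $1/2$. The supremum of the error is always nonnegative, so
$$\mathcal G\ge c\min\{1,\sqrt{\log(d\tau)/n}\}.\tag{13}$$

**The effective-horizon term.** Let $m=\lfloor\min\{d/3,\ \tau/(eC_1b^2)\}\rfloor$.

If $m<H$, then $d\le Cn/b^2$ or $\tau\le Cn$. In both cases $\tau_{\rm eff}/n\le C\log(d\tau)$, and (13) suffices.

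Otherwise put
$$N=\Big\lfloor\min\Big\{\frac n4,\ \frac m{\log^5n},\ \frac m{8H}\log\frac\tau{C_1b^2m}\Big\}\Big\rfloor .$$
Whichever term attains the minimum defining $m$, we have $m\log(\tau/(C_1b^2m))\ge c\,\tau_{\rm eff}/b^2$. Also $\tau/(b^2\log^5n)\ge\tau_{\rm eff}/n$. Hence
$$N+1\ge c\min\{n,\ d/\log^5n,\ \tau_{\rm eff}/n\}.$$
If $N=0$, then (13) again suffices. If $N\ge1$, all hypotheses of Proposition 6 hold, and it gives the remaining term. ∎
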